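# Greedy Matching with Random Weights in Regular Graphs: A Sharp Eigenvalue Threshold

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A perfect matching of minimum weight can be computed in polynomial time [9], but the simplest way to obtain a light matching is to take the lightest available edge again and again. Avis [4] called this heuristic Greedy II. For the complete graph $K_{2n}$ with independent weights uniform on $[0,1]$, he proved that the weight $C_{2n}$ of its solution satisfies

$$\tfrac14\ln n-\tfrac14\le E(C_{2n+2})\le \tfrac12\ln (n+1)+1. \tag{1}$$

How much of this depends on the graph being complete? We have two reasons for asking. The first is that the complete case is now well understood, by a method peculiar to it. For exponential weights, Ahlberg, Deijfen and Sfragara [2] showed that the mean is asymptotic to $\frac12\ln n$ and that the variance is bounded, and they found the limit law. Other distributions are treated on $K_{n,n}$ in [1]. Like (1), these results use the fact that the graph remaining after each step is again complete, or complete bipartite. At the opposite extreme, Gamarnik and Goldberg [10] computed the expected weight of the greedy matching in $d$-regular graphs of large girth. Their error term is small only when the girth is at least of order $d$.

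The second reason is that in a general graph the heuristic may run out of edges, and it is hard to tell when. Bennett and Bohman [6] proved that in a $d$-regular graph, with $d$ larger than every power of $\ln n$, the proportion of nodes left over is at most $d^{-1/2+o(1)}$ with high probability. They identified this point as a natural barrier for the analysis. It is reached when only half of the logarithm in the weight has accumulated. Keevash [13] has recently followed the process to its end in hypergraphs of uniformity at least three that have few short cycles and satisfy size and stability conditions; see also [14]. He also explains how negative eigenvalues amplify deviations from the expected behaviour.

In this paper we determine exactly which lower bounds on the least eigenvalue force Greedy II to behave as it does on the complete graph. We take a $d$-regular graph on $2n$ nodes with independent uniform weights, and charge weight one for each pair of nodes left over. Section 2 describes the model. In Section 3 we show that if the least eigenvalue is at least $-\lambda d$, for a fixed $\lambda<\frac12$, then the expected weight is

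$$\frac nd\,(\ln d+O(1)).$$

Moreover, the mean deviation of the weight and the expected number of nodes left over are both $O(n/d)$. Nothing is assumed about girth, expansion or the size of $n$ relative to $d$. In Section 4 we show that the constant $\frac12$ is sharp. At $\lambda=\frac12$ even the leading term can fail. For $\lambda>\frac12$ the expected weight is at most $nd^{-1/(2\lambda)+o(1)}$, and this exponent is best possible.

## 2. The Heuristic and the Model

Let $G$ be a simple $d$-regular graph, $d\ge1$, on $N=2n$ nodes. For $0<\lambda\le1$ we write $G\in\mathcal G(\lambda)$ if every eigenvalue of its adjacency matrix is at least $-\lambda d$. Every regular graph of even order belongs to $\mathcal G(1)$. Give the edges of $G$ independent weights uniform on $[0,1]$, and give all other edges of $K_{2n}$ weight one.

**Greedy II**

Call a node *free* if it has not been matched. While free nodes remain, add to the matching a lightest edge that joins two of them.

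Let $C(G)$ be the weight of the resulting perfect matching, so that $C(K_{2n})=C_{2n}$. Let $W(G)$ be the part of this weight on edges of $G$, and let $L(G)$ be the number of nodes not matched along an edge of $G$. Then $C(G)=W(G)+\frac12L(G)$.

It is convenient to run the heuristic in continuous time. Let the edges of $G$ *ring* at the times of independent Poisson processes of rate $1/d$. When an edge with two free ends rings, its ends are matched. An edge that first rings at time $t$ receives the weight $1-e^{-t/d}$. These weights are independent and uniform, and later rings have no effect, so the process is Greedy II.

Let $X_v(t)$ indicate that $v$ is free at time $t$, and put $U(t)=\sum_vX_v(t)$. Exactly $U(t)/2$ edges of the perfect matching have weight above $1-e^{-t/d}$. Hence

$$C(G)=\frac1{2d}\int_0^\infty U(t)\,e^{-t/d}\,dt. \tag{2}$$

We write $P$ for the adjacency matrix divided by $d$, and $e(A)$ for the number of edges of $G$ inside a set $A$. Juxtaposed vectors are multiplied coordinatewise, and $x\cdot y$ is the inner product. For real $x$ we put $x_+=\max(x,0)$ and $x^{\langle q\rangle}=|x|^q\operatorname{sgn}x$. Throughout,

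$$\tau=1+t,\qquad k=d/\tau .$$

## 3. Analysis of the Average Performance

**Theorem 3.1** *Let $0<\lambda<\frac12$. For every $G\in\mathcal G(\lambda)$,*

$$E\left|C(G)-\frac nd\ln d\right|=O\!\left(\frac nd\right)\qquad\text{and}\qquad E\,L(G)=O\!\left(\frac nd\right),$$

*where the constants depend only on $\lambda$.*

The class $\mathcal G(\frac13)$ contains $K_{2n}$ for $n\ge2$, so the constant $\frac12$ in (1) is the correct one. That case alone is elementary. The theorem also covers, for example, connected non-bipartite Ramanujan graphs with $d\ge16$, line graphs of regular graphs of degree at least four, and regular graphs whose edges can be partitioned into copies of $K_4$, whenever the order is even.

We deduce it from an estimate for $U(t)$, which will also be used in Section 4.

**Theorem 3.2** *Let $0<\lambda\le1$, $\mu>\lambda$ and $\mu\ge\frac12$, and put $T=d^{1/(2\mu)}$. There is an $a>0$ such that, for every $G\in\mathcal G(\lambda)$ and $1\le\tau\le T$,*

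$$E\left|U(t)-\frac N\tau\right|=O\!\left(\frac N\tau\Big(\frac\tau T\Big)^a\right).$$

*Both $a$ and the constant depend only on $\lambda$ and $\mu$.*

The reason for the threshold can be stated informally. At time $t$ a node has about $k$ free neighbours, so new randomness perturbs its degree by a relative amount $(\tau/d)^{1/2}$. Old perturbations grow like $\tau^\lambda$, and are harmless if $\lambda<\frac12$. The same comparison is familiar from urn models [12]. The difficulty is that the growth is governed by the subgraph on the free nodes, which is a small and dependent sample of $G$. We will show that this sample essentially inherits the eigenvalue bound.

For the proof, fix $\lambda$ and $\mu$ and assume $\tau\le T$, so that $k\ge1$. Put

$$\mu_0=\max_{0\le y\le1}\big(y-(1-\lambda)y^2\big).$$

Since $\mu\ge\frac12$, the function $y-(1-\mu)y^2$ increases on $[0,1]$ to the value $\mu$. As $\lambda<\mu$, it follows that $\mu_0<\mu$. Let $\varepsilon=\min\{\frac12,(\mu-\mu_0)/22\}$. Choose $p\in(2,3]$ so close to $2$ that $|y^p-y^2|\le\varepsilon$ on $[0,1]$ and

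$$\big|x^{\langle p-1\rangle}y+y^{\langle p-1\rangle}x-2x^{\langle p/2\rangle}y^{\langle p/2\rangle}\big|\le\varepsilon(|x|^p+|y|^p) \tag{3}$$

for all real $x,y$. This is possible by homogeneity and uniform continuity, because the left side vanishes at $p=2$. Finally put

$$a=\frac{p-2}{2p},\qquad \theta=a\varepsilon\,(\tau/T)^a .$$

We compare $X$ with a *regulated* process $Z$, in which extra coin flips keep all removal rates close to $1/\tau$. Such equalizing flips are a standard device of the nibble method; see [3]. The state $Z$ is a zero-one vector, initially all ones. Until the end of Lemma 3.5, "free" means $Z_v=1$. Define

$$D=PZ,\qquad \delta_v=\tau D_v-1,\qquad \zeta_v=\max\{-\theta,\min\{\theta,\delta_v\}\},\qquad r_v=\frac{1+\zeta_v}{\tau}.$$

The process uses the same rings as $X$ and obeys two rules.

1. When an edge with two free ends rings, each end $v$ is independently removed with probability $\min\{1,r_v/D_v\}$. Otherwise it is *spared*.
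2. In addition, each free node $v$ is removed by itself at rate $(r_v-D_v)_+$.

Let $\rho(S)$ be the current rate at which exactly the nonempty set $S$ is removed. Such a set is a single node or an edge, an edge has rate at most $1/d$, and $\sum_{S\ni v}\rho(S)=r_vZ_v$. Therefore

$$Y_v(t)=Z_v(t)\exp\int_0^t r_v(s)\,ds$$

is a martingale of mean one. Since $\int_0^t\theta(s)(1+s)^{-1}ds\le\varepsilon(\tau/T)^a$, we have

$$\tfrac12\tau Z_v\le Y_v\le2\tau Z_v,\qquad |\tau Z_v-Y_v|\le2\varepsilon(\tau/T)^aY_v,\qquad r_v\le2/\tau. \tag{4}$$

The *drift* of a process means its conditional expected rate of change. For a given graph all our processes and rates are bounded, so the change in an expectation is the integral of the expected drift.

Five lemmas are needed. The first is a form of the familiar fact that deleting one node changes a greedy matching only along an alternating path; compare [8].

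**Lemma 3.1**

$$E\sum_v|X_v(t)-Z_v(t)|\le\int_0^tE\sum_v\frac{Z_v(s)\,(|\delta_v(s)|-\theta(s))_+}{1+s}\,ds .$$

*Proof:* A ring acts on two coordinates of $X$ by sending $11$ to $00$ and fixing $00$, $01$ and $10$. This map does not increase Hamming distance. The ring acts on $Z$ by the same map, after which the spared nodes are restored. Thus the distance between $X$ and $Z$ is at most the number of times a node has been spared or removed by rule 2. At a free node these events have total rate $|D_v-r_v|=(|\delta_v|-\theta)_+/\tau$. □

**Lemma 3.2** *Fix $t$, a set $A$ of nodes and real numbers $\beta_v$ with $|\beta_v|\le1/(32\tau)$. Then, at time $t$,*

$$E\left[\prod_{v\in A}Y_v\ \exp\sum_v\beta_v(Y_v-1)\right]\le\exp\left(|A|+\frac{e(A)}k+32\tau\sum_v\beta_v^2\right).$$

*Proof:* The nodes of $A$ contribute at most $|A|/16$ to the sum on the left. We may therefore assume that $\beta$ vanishes on $A$, provided we prove the bound with $|A|/4$ in place of $|A|$. For $0\le s\le t$ put

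$$b_v(s)=\beta_v+32\beta_v^2(t-s),\qquad H(s)=\prod_{v\in A}Y_v(s)\ \exp\sum_vb_v(s)Y_v(s).$$

Then $|b_v|\le2|\beta_v|$ and $|b_vY_v|\le(1+s)/(8\tau)\le\frac18$. Write $y_S=\sum_{v\in S}b_vY_v$. The drift of $H$ is $H$ times

$$\sum_S\rho(S)\Big(|S\cap A|+y_S+\mathbf 1_{\{S\cap A=\emptyset\}}e^{-y_S}-1\Big)-32\sum_v\beta_v^2Y_v .$$

If $S$ misses $A$, the bracket is at most $y_S^2\le8\sum_{v\in S}\beta_v^2Y_v^2$. Since $r_vY_v\le4$, the total from these sets is absorbed by the last sum. If $|S\cap A|=1$, the bracket is $y_S\le(1+s)/(8\tau)$, and these sets have total rate at most $2|A|/(1+s)$. If $|S\cap A|=2$, the bracket is $1$, and these sets have total rate at most $e(A)/d$.

The drift is thus at most $H\,(|A|/(4\tau)+e(A)/d)$. Hence $EH(t)\le H(0)\exp(|A|/4+e(A)/k)$, where $H(0)=\exp\sum_v(\beta_v+32t\beta_v^2)$. □

Call a non-negative random variable *negligible* if its expectation is $O(N/k^2)$. Call $v$ *heavy* if $(PY)_v>1+\varepsilon$ or $(P^2Y)_v>2$, and put

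$$\Gamma=\sum_{v\text{ heavy}}Y_v\big(1+(PY)_v+(P^2Y)_v\big)^3 .$$

This variable is negligible. To see this, let $x_v$ be the larger of $|(PY)_v-1|$ and $|(P^2Y)_v-1|$. The rows of $P$ and $P^2$ sum to one and have entries in $[0,1/d]$. Apply Lemma 3.2 with $A=\{v\}$ and with $\beta$ equal to $\pm\sqrt k/32$ times row $v$ of either matrix. Adding the four bounds gives $E(Y_ve^{\sqrt k\,x_v/32})\le12$, and so $E(Y_vx_v^4)=O(k^{-2})$. A heavy node has $x_v>\varepsilon$, and hence contributes $O(Y_vx_v^4)$ to $\Gamma$.

By the definition of $\Gamma$, whenever $0\le w_v\le1$ for all $v$,

$$\sum_vY_vw_v(P^jY)_v\le2\sum_vY_vw_v+\Gamma\qquad(j=1,2). \tag{5}$$

We now transfer the eigenvalue bound to the free nodes. Define

$$Q(g)=-\sum_{u,v}P_{uv}Y_uY_v\,g_ug_v .$$

The next proof describes an extremal vector by a small sample and then sums over all samples. This idea comes from work on maximum cuts in random induced subgraphs [11], [5]. Here the main error must be proportional to the size of the vector, however small that is.

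**Lemma 3.3** *Fix $0<\eta\le1$. At each time there is a negligible $\Xi$, with a constant that may depend on $\eta$, such that simultaneously for all $g\in[-1,1]^N$,*

$$Q(g)\le\lambda\sum_vY_vg_v^2+\eta\sum_vY_v|g_v|+\Xi .$$

*Proof:* If $k$ is bounded by a constant, (5) allows $\Xi=2\sum_vY_v+\Gamma$. We may therefore assume that $k$ is large.

Let $g$ maximize $Q(g)-\lambda\sum Y_vg_v^2-\eta\sum Y_v|g_v|$ over the cube. Put $\varphi=P(Yg)$ and $\ell=\sum Y_v|g_v|$. As $P_{vv}=0$, the terms involving $g_v$ are $Y_v(-2\varphi_vg_v-\lambda g_v^2-\eta|g_v|)$. So at each free node $g_v=\chi(\varphi_v)$, where

$$\chi(x)=-\operatorname{sgn}(x)\min\{1,(|x|-\eta/2)_+/\lambda\}.$$

The other coordinates of $g$ do not matter, and we set $g_v=\chi(\varphi_v)$ there too. For real $x$ and a vector $y$, define

$$\Theta(x)=\min\{|x|,2\}\,|\chi(x)|-\lambda\chi(x)^2,\qquad \psi_v(y)=\Theta(y_v)-\chi(y_v)\,(P\chi(y))_v ,$$

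where $\chi$ acts on $y$ coordinatewise. The symmetry of $P$ and the eigenvalue bound give, respectively,

$$\sum_vY_v\psi_v(\varphi)=\sum_vY_v\Theta(\varphi_v)-g\cdot\varphi,$$

$$\sum_v\psi_v(\varphi)\le-g\cdot\varphi-\lambda\, g\cdot g-g\cdot Pg\le-g\cdot\varphi .$$

Also $Q(g)=\sum Y_v|\varphi_v||g_v|$, and $|\varphi_v|\le(PY)_v$, which is at most $2$ unless $v$ is heavy. Consequently

$$Q(g)-\lambda\sum_vY_vg_v^2\le\sum_vY_v\Theta(\varphi_v)+\Gamma\le\sum_v(Y_v-1)\psi_v(\varphi)+\Gamma. \tag{6}$$

We first bound sums of the last kind for vectors with a short description. Let $\omega=2\tau\sqrt k$ and $\gamma=\eta\lambda/1152$. For a fixed $h\in\{0,1,-1\}^N$ with support $A$, put

$$R(h)=\sum_v(Y_v-1)\psi_v(\omega Ph)-\frac{\eta\omega|A|}2-\frac{\tau\, e(A)}{\gamma k}.$$

Let $R^*$ be the maximum of $R(h)$ over those $h$ whose support is free. Then $R^*\ge R(0)=0$. Since $|\psi_v(y)|\le3\min\{1,|y_v|/\lambda\}$, we have $\sum_v\psi_v(\omega Ph)^2\le9\omega|A|/\lambda$. By (4), the indicator that $A$ is free is at most $(2/\tau)^{|A|}\prod_{v\in A}Y_v$. Lemma 3.2, with $\beta=\gamma\psi(\omega Ph)/\tau$, now yields

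$$E\big[\mathbf 1_{\{A\text{ free}\}}e^{\gamma R(h)/\tau}\big]\le\Big(\frac{2e}\tau\,e^{-\gamma\eta\sqrt k/2}\Big)^{|A|}.$$

Summing over $h$ and using Jensen's inequality,

$$ER^*\le\frac\tau\gamma\,N\ln\Big(1+\frac{4e}\tau e^{-\gamma\eta\sqrt k/2}\Big)\le\frac{4eN}\gamma\,e^{-\gamma\eta\sqrt k/2}.$$

Thus $R^*$ is negligible.

It remains to approximate $\varphi$. Keep $Y$ and $g$ fixed. Independently for each $v$, let $h_v=\operatorname{sgn}g_v$ with probability $Y_v|g_v|/\omega$, and let $h_v=0$ otherwise. The support $A$ of $h$ is free. Write $E'$ for expectation over this choice, and put $\varphi'=\omega Ph$ and $m=P(Y|g|)$. Then $|\varphi_v|\le m_v$, and $\varphi'_v$ has mean $\varphi_v$ and variance at most $\omega m_v/d=2k^{-1/2}m_v$.

Each of the functions $f=\chi,\Theta$ is Lipschitz and vanishes on $[-\eta/2,\eta/2]$. Hence

$$|f(x')-f(x)|=O\big(|x|^{1/2}|x'-x|+|x'-x|^2\big).$$

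Indeed, the left side is zero unless $|x|$ or $|x'-x|$ is at least $\eta/4$, and then the Lipschitz bound suffices. It follows that $E'|f(\varphi'_v)-f(\varphi_v)|=O(k^{-1/4}m_v)$, and so

$$E'|\psi_v(\varphi')-\psi_v(\varphi)|=O\big(k^{-1/4}(m+Pm)_v\big).$$

By symmetry and (5),

$$\sum_v(Y_v+1)(m+Pm)_v=\sum_uY_u|g_u|\big(2+(PY)_u+(P^2Y)_u\big)\le6\ell+2\Gamma .$$

Furthermore $\omega E'|A|=\ell$, and (5) gives

$$\frac\tau k\,E'e(A)\le\frac{\tau d}{2k\omega^2}(2\ell+\Gamma)=\frac{2\ell+\Gamma}{8k}.$$

Combining these estimates,

$$R^*\ge E'R(h)\ge\sum_v(Y_v-1)\psi_v(\varphi)-\frac{\eta\ell}2-O\big(k^{-1/4}(\ell+\Gamma)\big).$$

For large $k$ the error term is at most $\eta\ell/2+\Gamma$. By (6) we may take $\Xi=R^*+2\Gamma$. □

To remove the linear error term we group the coordinates by magnitude, much as in [7].

**Lemma 3.4** *At each time there is a negligible $\Xi'$ such that, simultaneously for all $f\in[-1,1]^N$,*

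$$Q(f)\le(\lambda+5\varepsilon)\sum_vY_vf_v^2+\Xi' .$$

*Proof:* Choose $s$ uniformly in $[0,1]$. For $j\ge0$ put $\sigma_j=e^{(s-j)/\varepsilon}$ and $V_j=\{v:\sigma_{j+1}<|f_v|\le\sigma_j\}$. These classes partition the support of $f$.

If $|f_u|=e^{-x}|f_v|\ne0$ with $x\ge0$, then $u$ and $v$ fall in different classes with probability at most $\varepsilon x$, and $\varepsilon x|f_uf_v|\le\varepsilon f_v^2$. So for some $s$, the pairs in different classes contribute to $Q(f)$ at most

$$\varepsilon\sum_{u,v}P_{uv}Y_uY_v(f_u^2+f_v^2)\le4\varepsilon\sum_vY_vf_v^2+\Gamma .$$

Apply Lemma 3.3, with $\eta=\varepsilon e^{-1/\varepsilon}$, to $g=f\mathbf 1_{V_j}/\sigma_j$. Here $\eta|g_v|\le\varepsilon g_v^2$, so

$$Q(f\mathbf 1_{V_j})\le(\lambda+\varepsilon)\sum_{v\in V_j}Y_vf_v^2+\sigma_j^2\,\Xi .$$

Summing over $j$ proves the lemma with $\Xi'=2e^{2/\varepsilon}\Xi+\Gamma$. □

**Lemma 3.5** *Let $\Phi=\sum_vY_v|\delta_v|^p$. Then $E\Phi=O\big(N(\tau/T)^{p/2}\big)$.*

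*Proof:* Consider a free node $v$. Between removals, $\delta_v$ increases at rate $D_v$. The removal of $S$ decreases it by $\Delta_S=\tau\sum_{u\in S}P_{vu}\le2/k$. The growth of $Y_v$ cancels the loss from the removal of $v$ itself. Hence the drift of $Y_v|\delta_v|^p$ is

$$Y_v\Big(p\,\delta_v^{\langle p-1\rangle}D_v+\sum_{S\not\ni v}\rho(S)\big(|\delta_v-\Delta_S|^p-|\delta_v|^p\big)\Big).$$

We have

$$\sum_S\rho(S)\Delta_S=D_v+(P(Z\zeta))_v\le2(1+|\delta_v|)/\tau,$$

and the sets containing $v$ contribute at most $2/(\tau k)$ to this sum. By Taylor's theorem, $\tau$ times the drift is therefore at most $Y_v$ times

$$-p\,\delta_v^{\langle p-1\rangle}\,\tau(P(Z\zeta))_v+\frac6k|\delta_v|^{p-1}+\frac{12}k(1+|\delta_v|)\Big(|\delta_v|+\frac2k\Big)^{p-2}.$$

The last two terms are $O\big((|\delta_v|^{p-1}+|\delta_v|^{p-2})k^{-1}+(1+|\delta_v|)k^{1-p}\big)$. By Young's inequality their sum is at most $\varepsilon|\delta_v|^p+O(k^{-p/2})$. Thus

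$$\tau\frac{d}{dt}E\Phi\le p\,EB+\varepsilon E\Phi+O(Nk^{-p/2}),\qquad B=-\sum_{u,v}P_{uv}Y_v\,\delta_v^{\langle p-1\rangle}\,\tau Z_u\zeta_u . \tag{7}$$

Write $B=B_1+B_2$, where $B_1$ has $\zeta_v$ in place of $\delta_v$. In $B_1$ replace $\tau Z_u$ by $Y_u$ using (4), then symmetrize in $u,v$ and use (3). With $f_v=\zeta_v^{\langle p/2\rangle}$ we get

$$B_1\le Q(f)+\tfrac52\varepsilon\sum_{u,v}P_{uv}Y_uY_v(f_u^2+f_v^2)\le\lambda\sum_vY_v|\zeta_v|^p+15\varepsilon\Phi+\Xi'+O(\Gamma),$$

by Lemma 3.4, (5) and $|\zeta_v|\le|\delta_v|$.

In $B_2$ only the nodes $v$ with $|\zeta_v|=\theta$ contribute. By (4), $|\tau(P(Z\zeta))_v|\le\theta(1+2\varepsilon)(PY)_v$, and this is at most $(1+4\varepsilon)\theta$ unless $v$ is heavy. The heavy nodes contribute $O(\Gamma)$, because $|\delta_v|\le1+2(PY)_v$ and $p\le3$. Hence

$$B_2\le\sum_vY_v|\zeta_v|\big(|\delta_v|^{p-1}-|\zeta_v|^{p-1}\big)+4\varepsilon\Phi+O(\Gamma).$$

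Write $|\zeta_v|=y|\delta_v|$ with $0\le y\le1$. The main terms at $v$ in the two bounds add up to

$$Y_v|\delta_v|^p\big(y-(1-\lambda)y^p\big)\le(\mu_0+\varepsilon)Y_v|\delta_v|^p .$$

So $B$ is at most $(\mu_0+20\varepsilon)\Phi$ plus a negligible variable. Now $\mu_0+22\varepsilon\le\mu$, and $1/k=\tau/d\le(\tau/T)^{2\mu}$. Therefore (7) gives

$$\tau\frac d{dt}E\Phi\le p(\mu-\varepsilon)E\Phi+O\big(N(\tau/T)^{p\mu}\big).$$

Multiply by $\tau^{-p(\mu-\varepsilon)-1}$ and integrate, noting that $\Phi(0)=0$. We obtain $E\Phi=O(N(\tau/T)^{p\mu})$, which suffices because $\mu\ge\frac12$. □

*Proof of Theorem 3.2.* By (4),

$$\sum_v\frac{Z_v(|\delta_v|-\theta)_+}\tau\le\frac{2\Phi}{\tau^2\theta^{p-1}}.$$

Since $p/2-a(p-1)=1+a$, Lemma 3.5 shows that the right side has expectation $O(N\tau^{-2}(\tau/T)^{1+a})$. By Lemma 3.1,

$$E\Big|U(t)-\sum_vZ_v\Big|=O\Big(\frac N\tau\Big(\frac\tau T\Big)^{1+a}\Big).$$

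Next, (4) gives $E|\tau\sum Z_v-\sum Y_v|\le N(\tau/T)^a$. Finally apply Lemma 3.2 with $A$ empty and every $\beta_v$ equal to $1/(32\sqrt{N\tau})$, and again with the opposite sign. This is allowed because $\tau\le T\le N$, and it gives

$$E\Big|\sum_vY_v-N\Big|=O(\sqrt{N\tau})=O\big(N(\tau/T)^{1/2}\big).$$

As $a<\frac12$, the three estimates prove the theorem. □

*Proof of Theorem 3.1.* For the moment let $\lambda,\mu,T$ be as in Theorem 3.2. Let $C'$ be the part of (2) that comes from $0\le t\le T-1$. Integrate the estimate of Theorem 3.2, using $1-e^{-t/d}\le\tau/d$ and $T\le d$. This gives

$$E\Big|C'-\frac nd\ln T\Big|=O\Big(\frac nd\Big). \tag{8}$$

Since $U$ is non-increasing, we also have

$$0\le C(G)-C'\le\tfrac12U(T-1),\qquad L(G)\le U(T-1),\qquad E\,U(T-1)=O(n/T), \tag{9}$$

the last by Theorem 3.2. When $\lambda<\frac12$ we may take $\mu=\frac12$, and then $T=d$. □

The uniform distribution is not essential. Let $W_F(G)$ be the weight of the greedy matching within $G$ when its edge weights are independent with distribution function $F$.

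**Corollary 3.1** *Let $F$ be a continuous distribution function on $[0,\infty)$ with finite mean and with $F(x)=x+O(x^2)$ as $x\to0$. If $0<\lambda<\frac12$ and $G\in\mathcal G(\lambda)$, then*

$$E\Big|W_F(G)-\frac nd\ln d\Big|=O\Big(\frac nd\Big),$$

*with a constant depending only on $\lambda$ and $F$.*

*Proof:* Theorem 3.1 gives this for $W(G)$. Replace each uniform weight $w$ by its quantile $F^{-1}(w)$. The order of the edges, and hence the matching, is unchanged.

A weight $w\le\frac12$ changes by $O(w^2)$. For $0<x<1$, Theorem 3.2 shows that the expected number of matching edges with $w>x$ is $O(n/(dx))$. Integrating against $2x\,dx$, the expected sum of $w^2$ over the matching is $O(n/d)$.

A matching edge with $w>\frac12$ has both ends free at time $t_1=d\ln2$. Let $q(t)$ be the expected number of edges of $G$ with both ends free at time $t$. It is non-increasing, and $EU$ decreases at rate $2q/d$. Hence $q(t_1)\ln2\le EU(t_1/2)=O(n/d)$. Given the process up to $t_1$, each of these edges has $w$ uniform on $(\frac12,1)$. As $F$ has finite mean, each accounts for an expected change of $O(1)$. □

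## 4. Analysis of the Worst Graphs

We keep the uniform weights and ask how badly the heuristic can do on $\mathcal G(\lambda)$ when $\lambda\ge\frac12$.

**Theorem 4.1** *Let $\frac12\le\lambda\le1$ and $0<\alpha<1/(2\lambda)$. For every $G\in\mathcal G(\lambda)$,*

$$\frac nd\big(\alpha\ln d-O(1)\big)\le E\,W(G)\le E\,C(G)=O(nd^{-\alpha}),$$

*where the constants depend only on $\lambda$ and $\alpha$.*

*Proof:* Take $\mu=1/(2\alpha)$, so that $T=d^\alpha$. As $\alpha<1$, the upper bound follows from (8) and (9). For the lower bound, (2) gives

$$W(G)=\frac1{2d}\int_0^\infty\big(U(t)-L(G)\big)e^{-t/d}\,dt\ge C'-\frac{T\,L(G)}{2d},$$

and we apply (8) and (9) again. □

We next construct graphs in which a chance surplus of free nodes in an independent set is amplified until the edges run out. The proof turns an invariant of the mean motion into an approximate martingale, as is done for the OK Corral urn [15].

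**Theorem 4.2** *Let $\lambda\in[\frac12,1)$ be rational. There are $c>0$ and graphs $G\in\mathcal G(\lambda)$ of arbitrarily large degree such that*

$$E\,L(G)\ge c\,\frac nd\ln d\quad\text{if }\lambda=\tfrac12,\qquad\qquad E\,L(G)\ge c\,nd^{-1/(2\lambda)}\quad\text{if }\lambda>\tfrac12 .$$

*Proof:* The notation of this proof is independent of Section 3, and $c$ denotes various positive constants depending only on $\lambda$.

Write $\nu=1-\lambda=i/j$ with $i\ge4$ even. Join two residues modulo $j$ if they differ by one of $\pm1,\dots,\pm i/2$, and let $H$ be the adjacency matrix. This graph is $i$-regular and connected and contains a triangle. Its least eigenvalue is therefore $-i+\kappa$ for some $\kappa>0$.

Let $m$ be large and even. The graph $G$ consists of independent sets $J_1,\dots,J_j$ of size $m$, with union $J$, and an independent set $I$ of size $(j-i)m$. Join $J_l$ completely to $J_{l'}$ when $H_{ll'}=1$, and join $I$ completely to $J$. Then $G$ is regular of degree $d=jm$, with $|I|=\lambda d$ and $|J|=d$.

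The vectors constant on $I$ and on $J$ give the eigenvalues $d$ and $-\lambda d$. Every other eigenvalue is zero or $m$ times an eigenvalue of $H$, and so is at least $-\nu d\ge-\lambda d$. Thus $G\in\mathcal G(\lambda)$.

We follow the heuristic one edge at a time. Let $x$ and $y_l$ be the numbers of free nodes in $I$ and $J_l$. Put $y=\sum y_l$ and $z_l=y_l-y/j$, and let $|z|$ be the Euclidean norm. There are $xy$ available edges between $I$ and $J$, and $\frac12(\nu y^2+z\cdot Hz)$ inside $J$. Let $R$ be their total. The next edge is uniform among these $R$ edges, and it decreases $y$ by one or two.

Choose $\gamma\in(1,1+\nu]$ and $\eta\in(0,\frac14)$ so that $i\eta^2<\nu$ and

$$-(2-\gamma)(\lambda-\eta)+\gamma\nu-2\kappa/j+(2+\gamma)i\eta<0. \tag{10}$$

This is possible because the left side is negative at $\gamma=1$, $\eta=0$. Let $\sigma$ be the first step at which one of the conditions

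$$(\lambda-\eta)y\le x\le2y,\qquad |z|\le\eta y,\qquad y\ge8$$

fails. Before $\sigma$ we have $y^2/4\le R\le3y^2$, and one step changes $x$ and $y$ by factors of at most two. We study

$$V=|z|^2y^{-\gamma}\qquad\text{and}\qquad M=(x-\lambda y)x^{-\nu},$$

which both start at zero. Below, $E\Delta$ denotes the conditional expected change in a step before $\sigma$.

First consider $V$. We have $R\,E\Delta y_l=-y_l(x+\nu y+(Hz)_l)$, and so

$$R\,z\cdot E\Delta z=-(x+\nu y)|z|^2-\frac yj\,z\cdot Hz-\sum_lz_l^2(Hz)_l\le-\Big(x+\frac{\kappa y}j-i\eta y\Big)|z|^2,$$

$$-R\,E\Delta y\le y(x+\nu y+i\eta y).$$

The second derivatives of $V$ along a step are $O(y^{-\gamma})$. Taylor's theorem and (10) give $E\Delta V\le-cV/y+O(y^{-\gamma})$. The values of $y$ are distinct and $\gamma>1$, so the error terms have bounded sum. Hence

$$EV_\sigma=O(1),\qquad E\sum_{s<\sigma}V_s/y_s=O(1), \tag{11}$$

where the subscript $s$ now denotes the step.

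Next consider $M$. An edge inside $J$ increases it by $2\lambda x^{-\nu}$. The derivative of $M$ in the direction $(-1,-1)$ is $-\lambda\nu yx^{-1-\nu}<0$. So an edge meeting $I$ decreases $M$, by $\lambda\nu yx^{-1-\nu}+O(y^{-1-\nu})$. The main terms cancel in expectation, leaving

$$E\Delta M=\frac{\lambda x^{-\nu}\,z\cdot Hz}R+O(y^{-1-\nu})=O(V/y+y^{-\gamma}).$$

Stop $M$ at $\sigma$ and subtract these conditional expectations, to obtain a martingale $S$ with $S_0=0$. By (11),

$$E\max_{s\le\sigma}|M_s-S_s|=O(1). \tag{12}$$

The increments of $S$ are $O(y^{-\nu})$. Their conditional variances are at least $cy^{-2\nu}$, since both kinds of edge have probability bounded away from zero.

Let $\sigma'$ be the earlier of $\sigma$ and the first step with $y\le\sqrt d$, and put

$$\Lambda=\sum_{\sqrt d<r\le d}r^{-2\nu}.$$

This has order $\ln d$ if $\lambda=\frac12$, and order $d^{2\lambda-1}$ if $\lambda>\frac12$. The squared increments of $S$ up to $\sigma'$ always sum to $O(\Lambda)$. Burkholder's inequality, $ES_{\sigma'}^4=O\big(E(\sum_{s<\sigma'}(\Delta S_s)^2)^2\big)$, thus gives $ES_{\sigma'}^4=O(\Lambda^2)$. With (12) it follows that $E|M_{\sigma'}|=O(\sqrt\Lambda)$.

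Suppose that $y>\sqrt d$ at step $\sigma'$. Then $\sigma'=\sigma$ and the condition on $x$ or on $z$ has failed. Hence $|M_{\sigma'}|\ge cd^{\lambda/2}$ or $V_\sigma\ge\eta^2d^{1-\gamma/2}$. Since $\sqrt\Lambda=o(d^{\lambda/2})$, Markov's inequality shows that both events have probability $o(1)$. In the remaining case, $y$ descends from $d$ to at most $\sqrt d$ in steps of one or two, and the conditional variances sum to at least $c\Lambda$. Therefore $ES_{\sigma'}^2\ge c\Lambda$.

Hölder's inequality $ES^2\le(E|S|)^{2/3}(ES^4)^{1/3}$ now gives $E|S_{\sigma'}|\ge c\sqrt\Lambda$. As $S$ is a martingale of mean zero, $E(S_\sigma)_+=\frac12E|S_\sigma|\ge\frac12E|S_{\sigma'}|$. By (12),

$$E(M_\sigma)_+\ge c\sqrt\Lambda-O(1). \tag{13}$$

Finally examine the state at step $\sigma$, noting that $M\le x^\lambda$.

- If $x<(\lambda-\eta)y$, then $M<0$.
- If $x>2y$, then at most $y$ more nodes of $I$ can be matched in $G$. So $L(G)\ge x/2$ and $M\le(2L(G))^\lambda$.
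- Otherwise $M\le(2y)^\lambda$, and either $y<8$ or $|z|>\eta y$. In the latter case $y^\lambda\le y^{2-\gamma}\le V/\eta^2$.

In every case $(M_\sigma)_+\le(2L(G))^\lambda+O(V_\sigma+1)$. By (11), (13) and Jensen's inequality, $E\,L(G)\ge c\Lambda^{1/(2\lambda)}$ for large $m$. Since $n\le d$, this is the required bound. □

**Corollary 4.1** *Fix $0<\lambda\le1$. The relation $E\,C(G)\sim\frac nd\ln d$ holds uniformly over $G\in\mathcal G(\lambda)$ as $d\to\infty$ if and only if $\lambda<\frac12$. For $\lambda>\frac12$, the bound $E\,C(G)=O(nd^{-\alpha})$ holds on $\mathcal G(\lambda)$ for every $\alpha<1/(2\lambda)$ and for no $\alpha>1/(2\lambda)$.*

*Proof:* The positive statements are Theorems 3.1 and 4.1. Take the graphs of Theorem 4.2 for the value $\frac12$. They lie in $\mathcal G(\lambda)$ for all $\lambda\ge\frac12$. For each fixed $\alpha\in(0,1)$, Theorem 4.1 shows that they satisfy

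$$E\,C(G)=E\,W(G)+\tfrac12E\,L(G)\ge\frac nd\big((\alpha+c/2)\ln d-O(1)\big).$$

Choosing $\alpha>1-c/2$ disproves the relation. If $\lambda>\frac12$ and $\alpha>1/(2\lambda)$, apply Theorem 4.2 to a rational $\lambda'\in(\frac12,\lambda)$ with $1/(2\lambda')<\alpha$. □

## 5. Conclusions and Extensions

The logarithmic behaviour found in [4] holds, with the exact leading constant, for all regular graphs whose least eigenvalue is at least $-\lambda d$ with $\lambda<\frac12$ fixed. It does not hold throughout $\mathcal G(\lambda)$ for any larger $\lambda$. Replacing each weight $w$ by $1-w$ gives the corresponding results for the maximization problem, with weight zero outside $G$. In particular, for $\lambda<\frac12$ the greedy solution then has expected weight $n-\frac nd(\ln d+O(1))$.

Several questions remain. Bipartite graphs have the eigenvalue $-d$, so they are covered by Theorem 4.1 but not by Theorem 3.1. We expect that in a connected graph this one eigenvalue is harmless, since the two sides always have equally many free nodes, but we have not proved it. For $\lambda\ge\frac12$, a factor $d^{o(1)}$ separates Theorems 4.1 and 4.2. Finally, the excess weight that we exhibit in Section 4 comes from the nodes left over. It would be interesting to know how large $E\,W(G)$ alone can be beyond the threshold.
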